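# The Price of an Unknown Dirichlet Process Precision in Empirical Bayes Estimation of a Distribution Function with Unequal Sample Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution function is to be estimated under a Dirichlet process prior $D(\alpha)$, with $k$ observations in the current component and $K$ in all components together. We study the smallest factor by which ignorance of $\alpha(\mathbf R)\ge1$ must inflate the Bayes risk, maximized over all base distributions. This factor is bounded for equal sample sizes and unbounded for unequal ones.

For every pattern of sizes with $\log(K/k)\le k^{1/2}$, the factor is, within universal constants, one plus the geometric mean of two explicit numbers. The exponent $1/2$ in this restriction cannot be raised. When $1\ll\log(K/k)\ll k$, the largest factor over all patterns is asymptotic to $\kappa\log(K/k)$, where $\kappa\approx0.428$.

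## 1. Introduction

Let $P_1,\dots,P_{n+1}$, $n\ge1$, be independent draws from the Dirichlet process $D(\alpha)$ of Ferguson (1973). Write $\alpha=MF_0$, where $M=\alpha(\mathbf R)$ and $F_0$ is a probability distribution. From $P_i$ we observe a sample $X_{i1},\dots,X_{ik_i}$ of fixed size $k_i\ge1$. A procedure $H$ uses all the samples to estimate the distribution function $F_{n+1}$ of $P_{n+1}$. Its Bayes risk is

$$R(H,\alpha)=E\int (H(t)-F_{n+1}(t))^2\,dW(t),$$

where the finite measure $W$ is normalized to have mass one. A statistician who knows $M$ but not $F_0$ has minimax risk

$$r(M)=\inf_H\sup_{F_0}R(H,MF_0).$$

We ask how closely one procedure, not depending on $M$, can match this.

**Definition 1.1.** The *price* of the pattern $(k_1,\dots,k_{n+1})$ is

$$\Pi=\inf_H\ \sup_{M\ge1}\ \frac{\sup_{F_0}R(H,MF_0)}{r(M)}. \tag{1.1}$$

Thus the prior is taken to be worth at least one observation. All $F_0$ are allowed, and our lower bounds use $F_0$ with two atoms. We make no claim about the price when $F_0$ is known to be continuous.

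Put

$$k=k_{n+1},\qquad K=\sum_{i=1}^{n+1}k_i,\qquad L=\log(K/k),\qquad \psi(x)=\min(x,x^2).$$

Number the past samples so that $k_1\ge\dots\ge k_n$, and let $T_i=\sum_{i<j\le n}k_j$. For $i\le n$ set

$$\ell_i=\min(k_i-1,T_i)\quad(i=1,2),\qquad \ell_i=k_i-1\quad(i\ge3).$$

Then $\ell_1\ge\ell_2\ge\cdots$. Define $0<a_1\le a_2\le L$ by

$$a_j+\sum_{i=j}^n\psi(a_j\ell_i/k)=L,\qquad j=1,2. \tag{1.2}$$

Throughout, $c$ and $C$ are positive universal constants, and $\asymp$ means equality within such constants. Our main result, Theorems 3.3 and 4.5, is that

$$\Pi\asymp1+\sqrt{a_1a_2}\qquad\text{for every pattern with }L\le\sqrt k. \tag{1.3}$$

Example 3.4 shows that (1.3) becomes false if $\sqrt k$ is replaced by $k^\gamma$ with any $\gamma>1/2$.

Here is an informal explanation. For very large $M$, pooling all the samples gives risk of order $1/K$. To compete with this, a procedure may abandon pooling only with probability about $e^{-L}$. The least value of $1/M$ detectable at that level is about $a_1/k$, and without the largest past sample it is about $a_2/k$. When $1/M$ is near $a_2/k$, the largest sample agrees with the others by accident with probability about $\sqrt{a_1/a_2}$. The procedure must then pool, and it loses about $a_2/k$.

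The table gives orders of magnitude as $k\to\infty$, with $m=\lceil k\log k\rceil$.

| Past samples | $a_1$ | $a_2$ | $\Pi$ |
|---|---|---|---|
| one of size $k^2$ | $\log k$ | $\log k$ | $\log k$ |
| $k^2$ of size $2$ | $\sqrt{\log k}$ | $\sqrt{\log k}$ | $\sqrt{\log k}$ |
| one of size $k^2$, one of size $2m$ | $1$ | $\log k$ | $\sqrt{\log k}$ |
| one of size $k^2$, two of size $m$ | $1$ | $1$ | $1$ |

The last two patterns have the same $k$, the same $K$ and the same order of $a_1$, yet only one of them has a bounded price.

Korwar and Hollander (1976) treated the empirical Bayes problem with $\alpha(\mathbf R)$ known. Zehnwirth (1981) obtained asymptotic optimality with $\alpha(\mathbf R)$ unknown and equal sample sizes. Jung (1993) extended this to sizes $2\le k_i\le\bar k$, under a fourth moment condition. These are limit theorems for fixed $\alpha$. Theorem 5.2 shows how far they can be made uniform. Over Zehnwirth's patterns the price is bounded, while over Jung's its supremum has exact order $\log\bar k$. No better estimate of $\alpha(\mathbf R)$ can remove this difference.

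The ratio (1.1) is a loss of efficiency under adaptation in the sense of Tsybakov (1998). The closest earlier work concerns one auxiliary estimate with an unknown nonrandom bias, where a logarithmic penalty is known; see Bickel (1983), Chen, Zhang and Ye (2021) and Armstrong, Kline and Sun (2023). Chakraborty and Maity (2026) study several sources, each with its own bound on a nonrandom bias. Here the biases are random and share one unknown law, and this produces the geometric mean in (1.3). Our change of measure follows the idea of Lepski (1990) and Brown and Low (1996), and the use of tests at several levels also goes back to Lepski.

## 2. The minimax risk for known $\alpha(\mathbf R)$

Fix $t$, and put $p=F_0(t)$, $\theta_i=F_i(t)$ and $I_{ij}=1\{X_{ij}\le t\}$. The $\theta_i$ are independent Beta$(Mp,M(1-p))$ variables, degenerate if $p\in\{0,1\}$. The beta moment formulas give

$$\tau:=\operatorname{Var}\theta_i=\frac{p(1-p)}{M+1},\qquad E(\theta_i-p)^4\le \frac C{M^2}. \tag{2.1}$$

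Given $\boldsymbol\theta=(\theta_1,\dots,\theta_{n+1})$, the $I_{ij}$ are independent Bernoulli$(\theta_i)$ variables.

The *binary problem* is to estimate $\theta:=\theta_{n+1}$, under squared error, by a $[0,1]$-valued function $\delta$ of the $I_{ij}$. Define $r^\circ(M)$ and $\Pi^\circ$ for this problem as before, with $p$ in place of $F_0$. Let $Y$ be the proportion of ones in the current sample, and $\bar Y$ the proportion among all $K$ observations. Then

$$E(Y-\theta)^2\le\frac1{4k},\qquad E(\bar Y-\theta)^2\le 2\tau+\frac1{4K}. \tag{2.2}$$

**Lemma 2.1.** For $M\ge1$,

$$\frac{M}{4(M+1)(M+k)}\le r^\circ(M)\le\min\Big\{\frac1{4k},\ \frac1{2M}+\frac1{4K}\Big\},\qquad r^\circ(M)\ge\frac cK.$$

**Proof.** The upper bound follows from (2.2). The first lower bound is the Bayes risk when $p=1/2$ is known.

In the Pólya urn scheme, each $I_{ij}$ is either a fresh Bernoulli$(p)$ variable or a copy of an earlier member of its sample. The choice does not involve $p$. So the data are a randomization of $K$ Bernoulli trials. The minimax risk for $p$ from such trials is $1/\{4(1+\sqrt K)^2\}\ge1/(16K)$ (Hodges and Lehmann, 1950).

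Since $E(\delta-p)^2\le2E(\delta-\theta)^2+2\tau$, we get $r^\circ(M)\ge1/(32K)-1/(4M)$. This suffices when $M\ge16K$. For $M<16K$, the first lower bound is at least $1/(136K)$. ∎

**Lemma 2.2.** For $M\ge1$ we have $r(M)=r^\circ(M)$. Moreover $\Pi=\Pi^\circ$.

**Proof.** Apply a binary rule $\delta$ at each $t$. Project the resulting function onto the closure in $L^2(W)$ of the convex set of distribution functions. This does not increase the loss. Then replace the projection by the first member of a countable dense set of distribution functions that lies within $\varepsilon\le1$ of it. For every $M$, the maximum risk of this procedure exceeds that of $\delta$ by at most $3\varepsilon$.

Conversely, given $H$, let $F_0$ have masses $p$ and $1-p$ at $-x$ and $x$. Let $\delta$ be the $W$-average of $H$ over $[-x,x)$. Jensen's inequality gives

$$R(H,MF_0)\ge W([-x,x))\,E(\delta-\theta)^2.$$

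Let $\varepsilon\to0$ and $x\to\infty$, recalling that $r^\circ(M)\ge c/K$. ∎

From now on we work in the binary problem. The rules $\bar Y$ and $Y$ show that

$$1\le\Pi\le C\min(k,e^L). \tag{2.3}$$

## 3. The lower bound for $\Pi$

Let $Q_u$ be the law of $K$ independent Bernoulli$(u)$ variables. Write $\mathrm{KL}$ for Kullback–Leibler divergence, and $\mathrm{kl}(x,u)$ for its value between two Bernoulli laws.

Say that $\delta$ *has ratio* $A$ if its risk is at most $Ar(M)$ for all $p$ and all $M\ge1$. Lemma 2.1 then gives

$$E(\delta-\theta)^2\le\frac A{4k},\qquad \int(\delta-u)^2\,dQ_u\le\frac A{4K}\quad(0<u<1). \tag{3.1}$$

For the second inequality, take $p=u$ and let $M\to\infty$.

**Lemma 3.1.** Let $L\ge3$, and fix $M\ge1$ and $p$. Let $\mathcal F$ be generated by $\theta$ and some of the other $\theta_i$, and let $S$ be the conditional law of the data given $\mathcal F$. Suppose that $\Omega\in\mathcal F$, that $u$ is $\mathcal F$-measurable, and that on $\Omega$

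$$0<u<1,\qquad |\theta-u|\ge\Delta>0,\qquad \mathrm{KL}(S\|Q_u)\le L/4 .$$

Then $\Pi\ge k\Delta^2\Pr(\Omega)/2$.

**Proof.** Let $\delta$ have ratio $A$. We may assume $A\le k\Delta^2$. By (3.1), the event $N=\{|\delta-u|>\Delta/2\}$ satisfies $Q_u(N)\le e^{-L}$. Data processing gives

$$\mathrm{KL}(S\|Q_u)\ge S(N)\log\frac1{Q_u(N)}-\log2.$$

Hence $S(N)\le1/4+(\log2)/3<1/2$ on $\Omega$. The risk is therefore at least $\Delta^2\Pr(\Omega)/8$, and (3.1) completes the proof. ∎

**Lemma 3.2.** Let $S_m$ be the marginal law of one binary sample of size $m$ when $p=1/2$. Then

$$\mathrm{KL}\big(S_m\,\|\,\mathrm{Bernoulli}(u)^m\big)\le\psi\Big(\frac{m-1}M\Big)+m\,\mathrm{kl}(\tfrac12,u).$$

**Proof.** The log likelihood ratio of two Bernoulli product laws is affine in the observations, and each observation has mean $1/2$ under $S_m$. So it suffices to treat $u=1/2$.

After $j$ observations, the predictive probability has mean $1/2$ and variance $j/\{4(M+1)(M+j)\}$. By the chain rule and $\mathrm{kl}(x,\frac12)\le4(x-\frac12)^2$, the divergence is at most

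$$\sum_{j=1}^{m-1}\frac{j}{M(M+j)}\le\min\Big\{\frac{m-1}M,\frac{(m-1)^2}{M^2}\Big\}.\qquad∎$$

**Theorem 3.3.** If $L\le k$, then $\Pi\ge c(1+\sqrt{a_1a_2})$.

**Proof.** Since $\Pi\ge1$ and $a_j\le L$, we may assume $L\ge3$. Put

$$\varepsilon=10^{-3},\qquad \sigma_j^2=\varepsilon a_j/k\le\varepsilon,\qquad M=\sigma_2^{-2},\qquad p=\tfrac12 .$$

The density $f$ of $\theta_i$ satisfies $f(\frac12+x)=f(\frac12)(1-4x^2)^{M/2-1}$. By Chebyshev's inequality, its maximum $f(\frac12)$ is at least $c/\sigma_2$. Hence $f\ge c/\sigma_2$ within distance $4\sigma_2$ of $1/2$.

We apply Lemma 3.1, conditioning on $\theta,\theta_1,\theta_2$. Define

$$\mu=\frac{k_2\theta_2+T_2/2}{T_1},\qquad u=\frac{k_1\theta_1+T_1\mu}{k_1+T_1},$$

$$\Omega=\{|\theta_2-\tfrac12|\le\sigma_2,\quad |\theta_1-\mu|\le\sigma_1,\quad 3\sigma_2\le\theta-\tfrac12\le4\sigma_2\}.$$

If $n=1$, put $\mu=1/2$ and omit all terms referring to the second past sample. Integrating first over $\theta_1$ gives $\Pr(\Omega)\ge c\sigma_1/\sigma_2$.

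On $\Omega$ we have $|u-\frac12|\le2\sigma_2$ and $\sigma_2\le\theta-u\le6\sigma_2$. In particular $\mathrm{kl}(x,u)\le(x-u)^2/\{u(1-u)\}\le6(x-u)^2$. By Lemma 3.2,

$$\mathrm{KL}(S\|Q_u)\le6k(\theta-u)^2+6\Sigma+\sum_{i=3}^n\psi(\ell_i/M),$$

where

$$\begin{aligned}\Sigma&=k_1(\theta_1-u)^2+k_2(\theta_2-u)^2+T_2(\tfrac12-u)^2\\&=\frac{k_1T_1}{k_1+T_1}(\theta_1-\mu)^2+\frac{k_2T_2}{k_2+T_2}(\theta_2-\tfrac12)^2\\&\le(\ell_1+1)\sigma_1^2+(\ell_2+1)\sigma_2^2 .\end{aligned}$$

Equation (1.2) and $L\ge1$ imply $a_j\ell_j/k\le L$, so $\Sigma\le4\varepsilon L$. Also $k(\theta-u)^2\le36\varepsilon L$. Since $\psi(\varepsilon x)\le\varepsilon\psi(x)$, the sum over $i\ge3$ is at most $\varepsilon L$. Altogether the divergence is at most $241\varepsilon L<L/4$.

Lemma 3.1 with $\Delta=\sigma_2$ gives $\Pi\ge ck\sigma_1\sigma_2=c\varepsilon\sqrt{a_1a_2}$. ∎

For very unbalanced patterns, skewed priors create a second obstruction.

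**Example 3.4.** Take $k$ and $K$ with $L$ sufficiently large and $L\le k$. Let $n=2$, $k_2=\lceil kL^2\rceil$ and $k_1=K-k-k_2$. Then $a_1a_2\le1$, but

$$\Pi\ge \frac{cL^2}{k(\log L)^3}.$$

**Proof.** Here $\ell_1=k_2$, so $a_1\le1/L$, while $a_2=L$.

Put $\lambda=\log L$ and $\Delta=\varepsilon L/(k\lambda)$, where $\varepsilon$ is a small universal constant. Choose $M$ and $p$ so that the beta parameters are $a=1/\lambda$ and $b=1/\Delta$. We have $1/\Gamma(a)\ge a$. Log-convexity of $\Gamma$ gives $\Gamma(a+b)/\Gamma(b)\ge b(a+b)^{a-1}\ge b^a/2$. Hence the beta density satisfies

$$f(x)\ge \frac{ca(x/\Delta)^a}{x}\ge \frac{c}{\lambda x}\qquad(\Delta L^{-3}\le x\le3\Delta).$$

So the event

$$\Omega=\{\theta_1,\theta_2\in[\Delta L^{-3},\Delta L^{-2}],\quad \theta\in[2\Delta,3\Delta]\}$$

has probability at least $c/\lambda$. Condition on all three parameters and take $u=\theta_1$. Since $\mathrm{kl}(x,u)\le x\log(x/u)+2u$ for $u\le1/2$, on $\Omega$ we have

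$$\mathrm{KL}(S\|Q_u)=k\,\mathrm{kl}(\theta,u)+k_2\,\mathrm{kl}(\theta_2,u)\le Ck\Delta\lambda\le L/4 .$$

Lemma 3.1 gives $\Pi\ge ck\Delta^2/\lambda$. ∎

## 4. The upper bound for $\Pi$

By (2.3), it is enough to construct a procedure when $L\ge3$, which we assume in the lemmas below. The procedure pools the past samples if certain tests of homogeneity are passed, and otherwise uses $Y$.

For a nonempty set $G$ of components, let $K_G=\sum_{i\in G}k_i$. Let $Y_G$ be their pooled proportion of ones, and put $\theta_G=\sum_{i\in G}k_i\theta_i/K_G$. Call a pair $(B,G)$ of disjoint subsets of $\{1,\dots,n\}$ *adequate at level $s$* if

$$\Psi:=\sum_{i\in B}\psi(s(k_i-1))\ge L/20,\qquad sK_G\ge L/20. \tag{4.1}$$

Put $s_j=a_j/k$ and $J=\{j:a_j<L/2\}$. Thus $J$ is $\emptyset$, $\{1\}$ or $\{1,2\}$.

**Lemma 4.1.** There are pairs $(B_j,G_j)$, $j\in J$, adequate at levels $s_j$, such that $B_1$ is disjoint from $B_2\cup G_2$ when $J=\{1,2\}$.

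**Proof.** For $j\in J$, the terms $\psi(s_j\ell_i)$, $i\ge j$, are nonincreasing and their sum exceeds $L/2$.

If the first term is at least $L/20$, the pair $(\{j\},\{j+1,\dots,n\})$ is adequate at level $s_j$, because $\psi(x)\le x$. Otherwise, collecting terms one at a time gives three disjoint subsets of $\{j,\dots,n\}$, each with sum between $L/20$ and $L/10$. Any two of these form an adequate pair at every level $s\ge s_j$.

If the first alternative holds for $j=1$, then $B_1=\{1\}$, and the pair for $j=2$ avoids it. If the second holds for $j=1$, take $B_1$ and $B_2$ to be two of the three sets, and let $G_1=G_2$ be the third. ∎

Let $(B,G)$ be adequate at level $s$. Discard from $B$ the samples of size one, and put $w_i=\psi(s(k_i-1))/\Psi$. Let $Y_i'$ and $Y_i''$ be the proportions in two disjoint parts of sample $i$, each of size $\lfloor k_i/2\rfloor$. Define

$$U=\sum_{i\in B}w_i(Y_i'-Y_G)(Y_i''-Y_G),\qquad \mathcal T(q)=\{U\le125q\}.$$

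**Lemma 4.2.** Let $q\ge s$.

(a) If $\sum_{i\in B}w_i(\theta_i-\theta_G)^2\le q$, then $\Pr(\mathcal T(q)^c\mid\boldsymbol\theta)\le3e^{-2L}$.

(b) Let the $\theta_i$ be independent with arbitrary laws on $[0,1]$, and condition on all components outside $B$. If $\Pr(|\theta_i-Y_G|\le x)\le\beta x$ for all $i\in B$ and $x>0$, then $\Pr(\mathcal T(q))\le C\beta\sqrt q$.

**Proof.** Condition on $\boldsymbol\theta$ and on the samples outside $B$. Put $V=\sum_{i\in B} w_i(\theta_i-Y_G)^2$.

By Hoeffding's lemma, the moment generating functions of $Y_i'-\theta_i$ and $Y_i''-\theta_i$ are bounded by that of $N(0,v)$, where $v=1/\{2(k_i-1)\}$. Replacing these two independent errors by normal ones, one at a time, gives for $|\lambda|v<1$

$$Ee^{\lambda(Y_i'-Y_G)(Y_i''-Y_G)}\le(1-\lambda^2v^2)^{-1/2}\exp\frac{\lambda(\theta_i-Y_G)^2}{1-\lambda v}.$$

Take $\lambda=\pm\psi(x)/s$ with $x=s(k_i-1)$. Then $|\lambda|v=\min(1,x)/2$, so the first factor is at most $e^{\lambda^2v^2}\le e^{\psi(x)/4}$. Multiplying over $i$ gives

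$$Ee^{\Psi U/s}\le e^{\Psi(1/4+2V/s)},\qquad Ee^{-\Psi U/s}\le e^{\Psi(1/4-2V/(3s))}. \tag{4.2}$$

(a) By Hoeffding's inequality and (4.1), $(Y_G-\theta_G)^2\le20q$ except with probability $2e^{-2L}$. In that case $V\le42q$, and (4.2) bounds the probability of $U>125q$ by $e^{-40\Psi}\le e^{-2L}$.

(b) If $V\ge378q$, then (4.2) bounds the probability of $\mathcal T(q)$ by $e^{-\Psi V/(3s)}\le20q/V$, since $\Psi\ge3/20$. So in all cases this probability is at most $C\min(1,q/V)$.

Now average over $\theta_i$, $i\in B$. If $V\le x$, the indices with $(\theta_i-Y_G)^2\le2x$ carry weight at least $1/2$. Markov's inequality therefore gives $\Pr(V\le x)\le2\beta\sqrt{2x}$. Hence

$$E\min(1,q/V)=\int_0^1\Pr(V<q/y)\,dy\le4\beta\sqrt{2q}.\qquad∎$$

**Lemma 4.3.** Let $0<p<1$, and let $f$ be the density of $\theta_i$. If both beta parameters are at least $1$, then $f(x)$ and $(x-p)^2f(x)/\tau$ are at most $C/\sqrt\tau$. Otherwise $x(1-x)f(x)\le1$.

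**Proof.** In the first case $f$ is log-concave. Every log-concave density with mean $0$ and variance $1$ is bounded by $Ce^{-c|x|}$ (see Kim and Samworth, 2016), and both bounds follow.

In the second case, $x(1-x)f(x)$ is a value of the density of $\log\{\theta_i/(1-\theta_i)\}$. This variable is a difference of logarithms of independent gamma variables, one of which has shape $a<1$. The logarithm of that one has density at most $a^ae^{-a}/\Gamma(a)\le1$, and convolution preserves the bound. ∎

To compare the current sample with the past we use the Hellinger metric

$$d(x,y)=\{(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2\}^{1/2}.$$

Writing $d=d(x,y)$ and factoring differences of squares gives

$$d^2\le\frac{(x-y)^2}{y(1-y)},\qquad |x-y|\le2d,\qquad |x-y|\le2d\sqrt{\min(y,1-y)}+d^2. \tag{4.3}$$

Since $d^2\le\mathrm{kl}$, the relative entropy form of Hoeffding's (1963) inequality gives

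$$\Pr(d(Y_G,\theta_G)>x\mid\boldsymbol\theta)\le2e^{-K_Gx^2}. \tag{4.4}$$

We now define the procedure. Put $G_0=\{1,\dots,n\}$, $Z=Y_{G_0}$ and $h_l=\sqrt{40l/k}$, and let

$$\mathcal W_l=\{d(Y,Y_{G_j})\le4h_l\ \text{ for all }j\in\{0\}\cup J\}.$$

Let $\mathcal T_j$ be the test event built from $(B_j,G_j)$ at level $s_j$. With $q_1=s_1$ and $q_2=\max(s_2,1/k)$, set

$$\mathcal A_*=\mathcal W_L\cap\bigcap_{j\in J}\mathcal T_j(q_j),\qquad \mathcal A_l=\mathcal W_l\cap\mathcal T_1(e^{-l/2}/k).$$

Here $l$ ranges over the integers $1\le l\le L$ with $e^{-l/2}\ge a_1$. Such integers exist only if $1\in J$. The events $\mathcal A_l$ allow pooling when heterogeneity is detectable but too small to matter. Finally, let

$$\mathcal A=\mathcal A_*\cup\bigcup_l\mathcal A_l,\qquad \delta=Z\,1_{\mathcal A}+Y\,1_{\mathcal A^c}. \tag{4.5}$$

**Lemma 4.4.** If $M\ge3k$, the rule (4.5) has risk at most $C(1/M+1/K)$.

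**Proof.** Since $K_{G_0}\ge K/2$, we have $E(Z-\theta)^2\le2\tau+1/(2K)$. It remains to bound $E[(Y-\theta)^2;\mathcal A^c]$.

Consider one event $\mathcal A'$ of the union. Let $l$ be the index of its event $\mathcal W_l$, so that $l=L$ for $\mathcal A_*$. Let $q$ be its smallest test threshold, with $q=\infty$ if it has no test. Call $\boldsymbol\theta$ *good* if

- $d(\theta,p)$ and all the $d(\theta_{G_j},p)$ are at most $h_l$, and
- the hypothesis of Lemma 4.2(a) holds for each test in $\mathcal A'$.

By (4.3), each of these squared distances has mean at most $1/M$. By (2.1), the sum in Lemma 4.2(a) has second moment at most $C/M^2$. So $\boldsymbol\theta$ fails to be good with probability at most $C\{k/M+(Mq)^{-2}\}$.

Every $K_{G_j}$ is at least $k/20$. For good $\boldsymbol\theta$, the triangle inequality, (4.4) and Lemma 4.2(a) therefore show that $\mathcal A'$ fails with conditional probability at most $Ce^{-2l}$. Given $\boldsymbol\theta$, the second and fourth moments of $Y-\theta$ are at most $1/k$ and $1/k^2$. By the Cauchy–Schwarz inequality,

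$$kE[(Y-\theta)^2;\mathcal A^c]\le C\{k/M+(Mq)^{-2}+e^{-l}\}. \tag{4.6}$$

If $k/M\le a_1^2$, use $\mathcal A_*$. Otherwise use $\mathcal A_l$ with $l=\lfloor\min\{L,\log(M/k)\}\rfloor$, which is permitted because $e^{-l/2}\ge\sqrt{k/M}>a_1$. In both cases $(Mq)^{-2}\le k/M$, and the right side of (4.6) is at most $C(k/M+k/K)$. ∎

**Theorem 4.5.** For every pattern,

$$\Pi\le C\big(1+\sqrt{a_1a_2}+L^2/k\big).$$

**Proof.** We may assume $L\ge3$. Lemmas 2.1 and 4.4 settle $M\ge3k$. For $1\le M<3k$ we have $r(M)\ge c/k$, and the risk of (4.5) is at most $1/(2k)+2\mathcal E$, where

$$\mathcal E=E[(Y-Z)^2;\mathcal A].$$

It suffices to prove

$$\mathcal E\le C\big(1/k+\sqrt{s_1s_2}+h_L^4\big). \tag{4.7}$$

If $\tau\le1/k$, this follows from $E(Y-Z)^2\le2\tau+1/(2k)$. On $\mathcal W_l$ we have $|Y-Z|\le8h_l$, which gives (4.7) when $J=\emptyset$. So assume $\tau>1/k$ and $1\in J$.

*Case 1: both beta parameters are at least $1$.* Lemma 4.2(b) applies with $\beta=C/\sqrt\tau$. Therefore

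$$\sum_lE[(Y-Z)^2;\mathcal A_l]\le C\sum_l\frac lk\Big(\frac{e^{-l/2}}{k\tau}\Big)^{1/2}\le\frac Ck .$$

To treat $\mathcal A_*$, put $\mathcal T=\bigcap_{j\in J}\mathcal T_j(q_j)$ and $\rho=\prod_{j\in J}\sqrt{q_j/\tau}$. The second test, if present, does not involve $B_1$. Applying Lemma 4.2(b) first to $B_1$ and then to $B_2$ gives $\Pr(\mathcal T)\le C\rho$.

By Lemma 4.3, the same argument applies after the density of any one $\theta_i$ is replaced by $(x-p)^2f(x)/\tau$. Thus

$$E[(\theta_i-p)^2;\mathcal T]\le C\tau\rho\qquad(1\le i\le n+1).$$

By convexity this bound also holds with $\theta_{G_0}$ in place of $\theta_i$. The errors $Y-\theta$ and $Z-\theta_{G_0}$ have mean square at most $1/(4k)$, so $E[(Y-Z)^2;\mathcal T]\le C(1/k+\tau\rho)$. We also have $|Y-Z|\le8h_L$ on $\mathcal A_*$. Hence

$$E[(Y-Z)^2;\mathcal A_*]\le C\{1/k+\rho\min(\tau,h_L^2)\}.$$

If $J=\{1,2\}$, then $\rho\tau=\sqrt{q_1q_2}\le1/k+\sqrt{s_1s_2}$. If $J=\{1\}$, then $\rho\min(\tau,h_L^2)\le h_L\sqrt{s_1}$ and $h_L^2\le80s_2$. This proves (4.7).

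*Case 2: one beta parameter is less than $1$.* Put $y=\min(Y_{G_1},1-Y_{G_1})$, and condition on the components outside $B_1$. For $y>0$ and $i\in B_1$,

$$\Pr(|\theta_i-Y_{G_1}|\le x)\le8x/y.$$

This follows from Lemma 4.3 when $x\le y/2$, and is trivial otherwise. Lemma 4.2(b) gives $E[y;\mathcal T_1(q)]\le C\sqrt q$ for all $q\ge s_1$.

On $\mathcal W_l$, both $Y$ and $Z$ are within Hellinger distance $8h_l$ of $Y_{G_1}$. By (4.3), $(Y-Z)^2\le C(h_l^2y+h_l^4)$ there. Consequently

$$(Y-Z)^21_{\mathcal A}\le C\Big(h_L^4+h_L^2\,y\,1_{\mathcal T_1(s_1)}+\sum_lh_l^2\,y\,1_{\mathcal T_1(e^{-l/2}/k)}\Big).$$

Taking expectations gives

$$\mathcal E\le C(h_L^4+h_L^2\sqrt{s_1}+1/k)\le C(h_L^4+s_1+1/k).$$

Since $s_1\le s_2$, this proves (4.7). ∎

## 5. The largest values of $\Pi$

**Lemma 5.1.** If $n\ge2$ and all past samples have size at least $2$, then $\Pi\le C(1+Ke^{-cn/k^2})$.

**Proof.** Let $\hat\tau$ be the average, over $1\le i\le n/2$, of the independent variables

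$$\tfrac12(I_{2i-1,1}-I_{2i,1})(I_{2i-1,2}-I_{2i,2}).$$

They are bounded and have mean $\tau$. So $|\hat\tau-\tau|>1/(2k)$ has probability $\eta\le2e^{-cn/k^2}$. Use $\bar Y$ if $\hat\tau\le1/k$, and $Y$ otherwise.

If $M\ge k$, then $\tau\le1/(4k)$, and by (2.2) the risk is at most $2\tau+1/(4K)+\eta$. If $M<k$, the risk is at most $C/k$ when $\tau\le2/k$, and at most $1/(4k)+\eta$ when $\tau>2/k$. Now apply Lemma 2.1. ∎

**Theorem 5.2.** (a) If $k_1=\dots=k_{n+1}$, then $\Pi\le C$.

(b) For $\bar k\ge2$, the supremum of $\Pi$ over all $n$ and all patterns with $2\le k_i\le\bar k$ is of order $\log\bar k$.

**Proof.** (a) Here $L=\log(n+1)$. By (2.3) we may assume $k\ge2$ and $n\ge3$. Then $(n-1)\psi(a_2/2)\le L$, so $a_2\le C$. If $L\le\sqrt k$, use Theorem 4.5. Otherwise $k<\log^2(n+1)$, and Lemma 5.1 applies.

(b) Theorem 4.5 for $L\le k$ and (2.3) for $L>k$ give $\Pi\le C(1+L)$. This suffices if $K\le\bar k^6$. Otherwise $n/k^2\ge K/(2\bar k^3)\ge\sqrt K/2$, and Lemma 5.1 gives $\Pi\le C$.

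For the lower bound we may assume that $\bar k$ is large. Take $k=\bar k$ and $\lceil k^{3/2}\rceil$ past samples of size $2$. Then $a_1\sim a_2\sim L\sim\frac12\log k$, and Theorem 3.3 applies. ∎

For the last theorem, let $\xi$ be standard normal and put

$$\kappa=2\max_{x>0}\frac{E[\xi^2;\ \xi^2\le x]}{x}\approx0.428 .$$

**Theorem 5.3.** Suppose that $L\to\infty$ and $L/k\to0$. Then the maximum of $\Pi$ over all patterns with given $k$ and $K$ is $(\kappa+o(1))L$. A single past sample attains this asymptotically.

**Proof.** Put $g=\sqrt{L/(2k)}$, so that $g\to0$, and fix $0<\varepsilon<1$.

*Lower bound.* Let $n=1$ and $p=1/2$. Let $x_*$ be a maximizer in the definition of $\kappa$, and put $b=(1-\varepsilon)g$. Choose $M$ so that $\operatorname{Var}(\theta-\theta_1)=b^2/x_*$. Then $M\to\infty$, and $\theta-\theta_1$ is asymptotically normal.

Let $\delta$ have ratio $A$. We may assume $A\le2L$. Condition on values of $\theta$ and $u=\theta_1$ such that $|\theta-u|\le b$ and $|u-\frac12|\le\sqrt g$. The second requirement holds with probability tending to one. By (3.1), the event $N=\{|\delta-u|>\varepsilon g\}$ has $Q_u(N)\le e^{-L}/\varepsilon^2$.

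Let $S$ be the conditional law of the data. The log likelihood ratio $\Lambda=\log(dS/dQ_u)$ involves only the current sample. Under $S$ it has variance $O(L)$ and mean

$$k\,\mathrm{kl}(\theta,u)\le\{(1-\varepsilon)^2+o(1)\}L.$$

Hence, uniformly in the conditioning values,

$$S(N)\le S(\Lambda>(1-\varepsilon)L)+e^{(1-\varepsilon)L}Q_u(N)\to0 .$$

It follows that

$$\begin{aligned}E(\delta-\theta)^2&\ge E\big[(|\theta-\theta_1|-\varepsilon g)_+^2;\ |\theta-\theta_1|\le b\big]-o(g^2)\\&\ge g^2\{(1-\varepsilon)^2\kappa/2-2\varepsilon-o(1)\}.\end{aligned}$$

By (3.1), $A\ge L\{(1-\varepsilon)^2\kappa-4\varepsilon-o(1)\}$.

*Upper bound.* For an arbitrary pattern, use $Z$ on the event

$$\mathcal B=\{|Y-Z|\le(1+2\varepsilon)g,\quad d(Y,Z)\le4h_L\},$$

and use $Y$ elsewhere.

For $M\ge3k$ we argue as in Lemma 4.4. Call $\boldsymbol\theta$ good if $|\theta-\theta_{G_0}|\le\varepsilon g$ and both $d(\theta,p)$ and $d(\theta_{G_0},p)$ are at most $h_L$. This fails with probability at most $C_\varepsilon k/M$. For good $\boldsymbol\theta$ and large $L$, Hoeffding's inequality and (4.4) give

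$$\Pr(\mathcal B^c\mid\boldsymbol\theta)\le2e^{-(1+\varepsilon)^2(1-k/K)L}+4e^{-2L}\le6e^{-(1+\varepsilon)L}.$$

By Hölder's inequality, $E[(Y-\theta)^2;\mathcal B^c]\le C_\varepsilon(1/M+1/K)$. So for these $M$ the risk is at most $C_\varepsilon r(M)$.

For $1\le M<3k$, put $\eta=g^{-2}E[(Y-Z)^2;\mathcal B]\le9$. Since $1/k=o(g^2)$,

$$\frac{E(\delta-\theta)^2}{L\,r(M)}\le\frac{\eta+o(1)}{2k\,r(M)},\qquad k\,r(M)\ge c. \tag{5.1}$$

Consider any sequence of patterns and parameters. Passing to a subsequence, assume that $p$, $M$ and $\tau/g^2$ have limits, possibly infinite. In each of the following three cases, $\eta\to0$.

- If $\tau/g^2\to0$, use $E(Y-Z)^2\le2\tau+1/(2k)$.
- If $p\to0$ or $p\to1$, then (4.3) gives $\eta\le C\{\min(p,1-p)+h_L^2\}$.
- If $p$ has a limit in $(0,1)$ and $M$ has a finite limit, then $Y$ has a continuous limit law. As $Y$ is independent of $Z$ and $g\to0$, we get $\Pr(\mathcal B)\to0$.

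In the remaining case $p$ has a limit in $(0,1)$, $M\to\infty$, and $M=O(g^{-2})=o(k)$. Then $4k\,r(M)\to1$ by Lemma 2.1.

The standardized $\theta_i$ converge to normality together with their second moments. They can therefore be coupled with independent standard normals so that the errors are independent and centered, with a common variance $o(1)$. Hence $(\theta-\theta_{G_0})/\sigma$ is asymptotically standard normal whatever the sample sizes, where $\sigma^2=\operatorname{Var}(\theta-\theta_{G_0})\ge\tau$. The same holds for $(Y-Z)/\sigma$, because $1/k=o(\tau)$.

Along a further subsequence, $(1+2\varepsilon)^2g^2/\sigma^2\to x\in[0,\infty)$. If $x=0$, then $\Pr(\mathcal B)\to0$ and $\eta\to0$. If $x>0$, then

$$\limsup\eta\le(1+2\varepsilon)^2\,\frac{E[\xi^2;\xi^2\le x]}x\le(1+2\varepsilon)^2\frac\kappa2 .$$

In all cases, the upper limit of the left side of (5.1) is at most $(1+2\varepsilon)^2\kappa$. Letting $\varepsilon\to0$ in both bounds completes the proof. ∎

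## References

[1] Armstrong, T. B., Kline, P. and Sun, L. (2023), "Adapting to misspecification," arXiv:2305.14265.

[2] Bickel, P. J. (1983), "Minimax estimation of the mean of a normal distribution subject to doing well at a point," in *Recent Advances in Statistics*, Academic, New York, 511-528.

[3] Brown, L. D. and Low, M. G. (1996), "A constrained risk inequality with applications to nonparametric functional estimation," *Annals of Statistics*, 24, 2524-2535.

[4] Chakraborty, A. and Maity, S. (2026), "The statistical cost of adaptation in multi-source transfer learning," arXiv:2605.09471.

[5] Chen, S., Zhang, B. and Ye, T. (2021), "Minimax rates and adaptivity in combining experimental and observational data," arXiv:2109.10522.

[6] Ferguson, T. S. (1973), "A Bayesian analysis of some nonparametric problems," *Annals of Statistics*, 1, 209-230.

[7] Hodges, J. L. and Lehmann, E. L. (1950), "Some problems in minimax point estimation," *Annals of Mathematical Statistics*, 21, 182-197.

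[8] Hoeffding, W. (1963), "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, 58, 13-30.

[9] Jung, I. (1993), "Nonparametric empirical Bayes estimation of a distribution function with respect to Dirichlet process prior in case of the non-identical components," *Korean Journal of Applied Statistics*, 6, 173-181.

[10] Kim, A. K. H. and Samworth, R. J. (2016), "Global rates of convergence in log-concave density estimation," *Annals of Statistics*, 44, 2756-2779.

[11] Korwar, R. M. and Hollander, M. (1976), "Empirical Bayes estimation of a distribution function," *Annals of Statistics*, 4, 581-588.

[12] Lepski, O. V. (1990), "On a problem of adaptive estimation in Gaussian white noise," *Theory of Probability and Its Applications*, 35, 454-466.

[13] Tsybakov, A. B. (1998), "Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes," *Annals of Statistics*, 26, 2420-2469.

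[14] Zehnwirth, B. (1981), "A note on the asymptotic optimality of the empirical Bayes distribution function," *Annals of Statistics*, 9, 221-224.
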